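# Demand Selection on Fixed Routes by Branching and Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SHORTCUT problem, deliveries must be removed from a given routing so that it meets an emission quota at minimum cost. Najar, Barth and Strozecki showed that the problem is polynomial for a fixed number of vehicle types, by solving a dynamic program for each type and recombining the results. We give a simpler proof. We run the exhaustive search and observe that two partial solutions with the same signature can be replaced by a single one that is at least as good as both. There are few signatures, and the theorem follows.

## 1 Introduction

When a city caps the pollution caused by deliveries, a transporter may be unable to carry out all the routes it has planned. The least disruptive response is to keep the routes and skip some of their stops. Najar, Barth and Strozecki [3] call the choice of these stops the **SHORTCUT** problem. Their main theorem says that it is solvable in polynomial time when the emission and cost factors of the fleet take a fixed number of values.

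The difficulty is that two partial solutions need not be comparable, since one may be cleaner and the other cheaper. Our proof avoids choosing between them by building a third one, as clean as the first and as cheap as the second.

**Related Works.** The only earlier proof we know is that of [3], and it has two levels. The first treats identical vehicles. It uses a three-index value function, three equations for it, and two auxiliary functions giving the length saved and the quantity lost when a block of consecutive stops is removed. The second level runs this program for every type and combines the results over all ways of sharing the omitted quantity between types.

For a single route, Vidal et al. [5] had already treated the selection of stops as a resource-constrained shortest path problem. Doubling and pruning a list of partial solutions is a classical knapsack technique, due to Nemhauser and Ullmann [4]. Combining two solutions by taking the better one on each independent part is used in heuristics for the traveling salesman problem, under the names iterative partial transcription [2] and partition crossover [6].

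**Our Contributions.** We replace both levels of [3] by one pass over the destinations, whose correctness rests on one identity, equation (2). The proof needs no value function, no formula for removed blocks, no separate homogeneous case and no reconstruction of a solution from tables. It relies on no external result and attains the running time stated in [3].

The list comes from [4] and the crossover from [2, 6]. From [3] we keep the idea of recording the omitted quantity of each type, together with the remark that, within a type, shorter means both cleaner and cheaper. What we add is that the crossover is an exact pruning rule for this problem, and that no other is needed to make the search within the omission budget polynomial.

## 2 Problem Setting

We use the model of [3] and write $[n]=\{1,\dots,n\}$. There is a **hub** $0$, a set $[d]$ of **destinations**, and a rational distance matrix $D$ with zero diagonal. Neither symmetry nor the triangle inequality is assumed. Destination $i$ has a positive integer **quantity** $q(i)$, and $q(A)=\sum_{i\in A}q(i)$.

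A **route** is a list of stops that leaves the hub, visits some destinations and returns to the hub. Its **length** is the total distance traveled. A **routing** $R$ gives a route to each vehicle and visits each destination at most once. Vehicle $v$ emits $Ef_v$ and costs $Cf_v$ per unit of length, where both factors are nonnegative rationals. The totals over the fleet are $\operatorname{em}(R)$ and $\operatorname{cost}(R)$.

We discard unused vehicles and assume that $R$ visits all of $[d]$. Any quantity that $R$ already omits is simply deducted from the budget $k$ below, and the instance is infeasible if this budget becomes negative. For $A\subseteq[d]$, the **subrouting** $R(A)$ is obtained by deleting the destinations of $A$ from their routes. Deletions only lower the loads, so vehicle capacities play no role.

In **SHORTCUT**, we are given $R$, a quota $Q\ge0$ and an integer $k\ge0$. A set $A$ is **feasible** if $q(A)\le k$ and $\operatorname{em}(R(A))\le Q$. We must find an **optimal** set, that is, a feasible set minimizing $\operatorname{cost}(R(A))$, or report that no set is feasible.

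The running time in [3] is polynomial in the value of $k$, and so is ours. In both proofs, membership in P therefore refers to instances in which $k$ or the quantities are written in unary, or are polynomially bounded. Either suffices, since we may assume $k\le q([d])$. Appendix A shows that this convention, implicit in [3], is necessary unless P = NP.

The **type** of a vehicle is its pair of factors. Let $(Ef_s,Cf_s)$, for $s\in[t]$, be the types in the fleet. Let $T_s$ be the set of destinations served in $R$ by vehicles of type $s$, and let $\ell_s(A)$ be the total length of the routes of these vehicles in $R(A)$. Then $\ell_s(A)$ depends only on $A\cap T_s$, and

$$
\operatorname{em}(R(A))=\sum_{s=1}^t Ef_s\,\ell_s(A),\qquad
\operatorname{cost}(R(A))=\sum_{s=1}^t Cf_s\,\ell_s(A). \tag{1}
$$

## 3 Solving SHORTCUT

Number the destinations route after route, in the order in which they are visited. Round $j$ of the algorithm decides whether to remove destination $j$.

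In round $j$, the **signature** of a set $A\subseteq[j-1]$ consists of the numbers $q(A\cap T_1),\dots,q(A\cap T_t)$ and the stop just before $j$ in $R(A)$, which may be the hub. The **crossover** of $A$ and $B$ is the set that agrees on each $T_s$ with $A$ if $\ell_s(A)\le\ell_s(B)$, and with $B$ otherwise.

**Algorithm.** Start with a list containing only $\emptyset$. For $j=1,\dots,d$:

- *Merge.* While two sets of the list have the same signature, replace them by their crossover.
- *Branch.* For each remaining set $A$, also add $A\cup\{j\}$ to the list if $q(A\cup\{j\})\le k$.

Return a cheapest feasible set of the final list, or report that there is none.

**Correctness.** Suppose that $A$ and $B$ are merged into $C$ in round $j$. Each entry of a signature depends on the part of the set in a single $T_s$, where $C$ copies $A$ or $B$. So $C$ has the same signature as $A$ and $B$.

Consequently, $R(A)$, $R(B)$ and $R(C)$ coincide on the route of $j$ from the stop before $j$ onward, and on all later routes. Removing a further set $X\subseteq\{j,\dots,d\}$ affects only this common part, so it changes $\ell_s$ by the same amount in all three. Since $\ell_s(C)=\min\{\ell_s(A),\ell_s(B)\}$, we get

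$$
\ell_s(C\cup X)=\min\{\ell_s(A\cup X),\ \ell_s(B\cup X)\}\qquad\text{for all } s\in[t]. \tag{2}
$$

The three sets in (2) also have the same quantity. By (1), *if $A\cup X$ or $B\cup X$ is optimal, then so is $C\cup X$.*

On a feasible instance, it follows by induction that after round $j$ the list contains $S\cap[j]$ for some optimal set $S$. Indeed, this holds for $j=0$, a merge at worst replaces $S$ by another optimal set, and branching tries both choices for $j$ within the budget. The final list thus contains an optimal set.

**Complexity.** Each listed set has quantity at most $k$, hence at most $k$ elements, so there are at most $k+1$ possibilities for the stop before $j$. There are therefore at most $(k+1)^{t+1}$ signatures in a round, and the list never has more than $2(k+1)^{t+1}$ members.

To merge, insert the sets one at a time into a table indexed by signature, taking a crossover at each collision. Computing a signature, a crossover or the values (1) takes $O(d)$ operations on numbers of polynomial bit length. As there are $d$ rounds, we have proved the theorem of [3].

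**Theorem 1.** *SHORTCUT with $t$ vehicle types can be solved in $O\big((k+1)^{t+1}d^2\big)$ arithmetic operations. In particular, it is in P when the factors $Ef$ and $Cf$ take a fixed number of values.*

For fixed $t$, this has the same order as the bound $O\big(\binom{k}{t}kd^2\big)$ stated in [3]. We claim no gain in speed: the algorithm of [3] does better than that bound when its tables are computed only once.

The algorithm of [3] also finds the least omitted quantity $k^*$ for which the quota can be met, and so does ours. The correctness argument is unchanged if optimal means minimizing $(q(A),\operatorname{cost}(R(A)))$ lexicographically among feasible sets. We use this order in the final choice and try $k=0,1,2,4,\dots$ until a feasible set appears. The last value tried is at most $2k^*$, so for fixed $t$ the total is $O\big((k^*+1)^{t+1}d^2\big)$ operations.

## 4 Discussion

The proof uses (1) only through the fact that emission and cost are nondecreasing in $\ell_1,\dots,\ell_t$. Once the vehicles are grouped into types, neither the quota nor the factors are consulted before the last step. The same final list therefore solves the problem for every quota, for several pollutants at once, and for any costs and emissions that are efficiently computable nondecreasing functions of the $t$ lengths.

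The exponent of our running time grows with $t$. We do not address the question, raised in [3], of whether SHORTCUT is fixed-parameter tractable in $t$.

## A Limits of the Polynomial Case

We show that neither the convention on quantities nor the bound on the number of types can be dropped, unless P = NP. The proof of Theorem 1 does not use this appendix. Part (ii) below is the hardness theorem of [3], obtained there by a Turing reduction from KNAPSACK. We reuse its one-destination routes and its shift by a large constant, and add padding so that a single instance suffices.

**Theorem 2.** *SHORTCUT is NP-hard in each of the following cases:*

*(i) there is one vehicle type, and the quantities and $k$ are written in binary;*

*(ii) all quantities and emission factors equal $1$, and the number of types is unbounded.*

*Proof.* We reduce from SUBSET SUM, which is NP-complete [1]: given positive integers $a_1,\dots,a_n,b$, decide whether some $A\subseteq[n]$ satisfies $a(A)=b$, where $a(A)=\sum_{i\in A}a_i$.

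In both reductions, destination $i$ has its own vehicle, of capacity $q(i)$, on a route $(0,i,0)$ of prescribed length $L_i>0$. The distances are those of a star centered at the hub, with edge lengths $L_i/2$.

(i) Set all factors to $1$, and let $q(i)=L_i=a_i$, $k=b$ and $Q=a([n])-b$. We may assume $Q\ge0$. A set $A$ respects the budget exactly when $a(A)\le b$, and respects the quota exactly when $a(A)\ge b$. It is therefore feasible exactly when $a(A)=b$.

(ii) Append $a_{n+1}=\dots=a_{2n}=0$ and let $M=1+a([n])$. For $i\in[2n]$, set $q(i)=1$ and $L_i=M+a_i$, and give vehicle $i$ emission factor $1$ and cost factor $(M-a_i)/(M+a_i)$. Let $k=n$ and $Q=nM+b$.

If $K$ is the set of destinations kept, the budget requires $|K|\ge n$. The subrouting meets the quota and costs at most $nM-b$ exactly when

$$
|K|M+a(K)\le nM+b\qquad\text{and}\qquad |K|M-a(K)\le nM-b.
$$

Adding these inequalities gives $|K|\le n$. Hence $|K|=n$, and then $a(K)=b$. Conversely, a subset of $[n]$ of sum $b$, completed to size $n$ with appended indices, satisfies the budget and both inequalities. ∎
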